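# STRONG SOLUTIONS OF GENERALIZED VECTOR QUASI-VARIATIONAL INEQUALITIES AND STABLE HOMOTOPY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kum and Kim proved that a generalized vector quasi-variational inequality on a compact convex set has a weak solution if a certain set $Z(x)$, attached to each point, is nonempty. We ask what more a strong solution requires, keeping their topological assumptions and taking the operator to be convex-valued. Rational acyclicity of the sets $Z(x)$ is enough. For the Pareto cone of $\mathbb R^m$, the set $Z(x)$ is described by a simplicial complex. We prove that a family of complexes containing the simplices guarantees strong solutions if and only if an explicit stable homotopy class is nonzero. In particular, a single complex can be admitted besides the contractible ones exactly when no self-map of any of its suspensions has Lefschetz number zero. Thus a sphere cannot be admitted, but the complex projective plane can. Among classes of complexes that contain the simplices and are closed under isomorphisms and joins, the rationally acyclic complexes form the largest one that guarantees strong solutions.

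2020 Mathematics Subject Classification: 47J20, 49J40, 55M20, 55P42.

Key words and phrases: generalized vector quasi-variational inequality, strong solution, Kakutani theorem, Lefschetz number, stable homotopy.

## 1. Introduction and preliminaries

Let $E$ and $F$ be real Hausdorff topological vector spaces. We give the space $L(E,F)$ of continuous linear operators the topology of compact convergence, and write $\langle t,v\rangle$ for the value of $t$ at $v$. Throughout, a *problem* consists of the following data.

- (H1) $X\subset E$ is nonempty, compact and convex, and $g:X\to X$ is continuous.
- (H2) $T:X\to 2^{L(E,F)}$ is upper semicontinuous with nonempty compact convex values.
- (H3) Each $C(x)\ne F$ is a convex cone in $F$ with nonempty interior, and $x\mapsto F\setminus(-\operatorname{int}C(x))$ has closed graph.
- (H4) $A:X\to 2^X$ has nonempty convex values, each $A^{-1}(y)$ is open in $X$, and $\operatorname{cl}A$ is upper semicontinuous.

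The generalized vector quasi-variational inequality (GVQVI) for these data can be read in two ways. A point $\hat x\in\operatorname{cl}A(\hat x)$ is a *weak solution* if

$$(1.1)\qquad \forall y\in A(\hat x)\ \ \exists t\in T(\hat x):\quad \langle t,y-g(\hat x)\rangle\notin-\operatorname{int}C(\hat x),$$

and a *strong solution* if

$$(1.2)\qquad \exists t\in T(\hat x)\ \ \forall y\in A(\hat x):\quad \langle t,y-g(\hat x)\rangle\notin-\operatorname{int}C(\hat x).$$

Existence depends on the compact sets

$$Z(x):=\langle T(x),x-g(x)\rangle\setminus(-\operatorname{int}C(x)).$$

Answering a question of Kim and Tan [11], Kum and Kim [15, Theorem 1] found a weak solution whenever all $Z(x)$ are nonempty, even without convexity of $T(x)$. Like Khanh and Luu [10], they emphasized that applications call for strong solutions. They obtained these in two cases. In the first, $F=\mathbb R$ and $E$ is locally convex. In the second, $T$ is lower instead of upper semicontinuous, satisfies a monotone type condition, and

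$$(1.3)\qquad \langle T(x),x-g(x)\rangle\cap(-\operatorname{int}C(x))=\emptyset\quad\text{for all }x\in X.$$

Nonemptiness of $Z(x)$ does not give a strong solution, even in the plane (Example 1), while (1.3) is far more than is needed. This leaves the question:

*Which conditions on the sets $Z(x)$ guarantee a strong solution?*

The question takes a combinatorial form for an *$m$-criteria problem*, that is, when $F=\mathbb R^m$ and $C(x)\equiv\mathbb R^m_+$. Let $\Pi=co\{e_1,\dots,e_m\}\subset\mathbb R^m$. We identify subsets of $\{1,\dots,m\}$ with faces of $\Pi$, and subcomplexes of $\Pi$ with their underlying sets. The *sign complex* at $x$ records which criteria can be made nonnegative by one operator:

$$\Delta(x):=\{I:\ \text{some }t\in T(x)\text{ has }\langle t,x-g(x)\rangle_i\ge0\text{ for all }i\in I\}.$$

It is the nerve of a finite cover of $Z(x)$ by compact convex sets, so it is homotopy equivalent to $Z(x)$. It is a face of $\Pi$ if $T(x)$ is a singleton, and it is contractible under (1.3).

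By a *family* we mean a set $\mathcal D$ of nonempty subcomplexes of $\Pi$ that contains all nonempty faces, including $\Pi$. We call $\mathcal D$ *sufficient* if every $m$-criteria problem with $\Delta(x)\in\mathcal D$ for all $x$ has a strong solution.

We prove four theorems. Theorem 1 gives a strong solution under (H1)–(H4) when all $Z(x)$ are rationally acyclic. The others concern the Pareto cone. Theorem 2 characterizes all sufficient families, both by a Kakutani type fixed point property and by a stable homotopy class. Theorem 3 turns this into a test by Lefschetz numbers when the noncontractible members of the family are pairwise incomparable. It produces strong solutions and fixed points in cases where acyclicity fails. Theorem 4 shows that acyclicity is nevertheless necessary for conditions that allow all simplices and are preserved by isomorphisms and joins.

Some comments on earlier work are in order. Strong solutions have usually been obtained by scalarization [5, 13], by generalized monotonicity [10], or by a vector minimax theorem [1]. Theorem 1 combines scalarization with the argument of Eilenberg and Montgomery [7], and we claim no novelty for that method. The main contribution is Theorems 2–4. Fixed point theorems for certain non-acyclic values are known under extra assumptions, such as continuity of the multifunction [8, 17]; ours need only upper semicontinuity. Congruences for Lefschetz numbers were used by Bredon [3] for single-valued maps. Our test spaces are homotopy colimits over a partially ordered set, in the spirit of [19].

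We now fix terminology. A compact space is *acyclic* if it is nonempty and its reduced rational Čech cohomology vanishes. A map $\Phi$ whose values are subcomplexes of $\Pi$ is upper semicontinuous exactly when $\{y:I\in\Phi(y)\}$ is closed for each face $I$. By (H1) and (H2), the graph of $T$ is compact, and evaluation is continuous on $L(E,F)\times(X-X)$. Hence $x\mapsto\Delta(x)$ is upper semicontinuous.

We write $\Sigma$, $*$, $\wedge$ and $\pi^s_*$ for suspension, join, smash product and reduced stable homotopy. Recall that $Y*Y'\simeq\Sigma(Y\wedge Y')$. For a nonempty finite complex $\Delta$, the numbers

$$\sum_i(-1)^i\operatorname{tr}\big(f_*\mid\tilde H_i(\Delta;\mathbb Q)\big),$$

where $f$ runs over the stable self-maps of $\Delta$, form a subgroup of $\mathbb Z$. Let $d(\Delta)\ge0$ be its generator. Thus $d(\Delta)=1$ exactly when some $\Sigma^k\Delta$ has a self-map with Lefschetz number zero. Since rational stable homotopy is rational homology, $d(\Delta)=0$ exactly when $\Delta$ is acyclic.

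We shall use five known results.

LEMMA 1 ([2]). *A continuous surjection between compact Hausdorff spaces with acyclic fibers induces an isomorphism in rational Čech cohomology.*

LEMMA 2 ([4]). *Let $\Gamma$ be a compact Hausdorff space and $Y$ a convex subset of a Hausdorff topological vector space. If $P:\Gamma\to2^Y$ has nonempty convex values and each $P^{-1}(y)$ is open, then $P$ has a continuous selection with values in a polytope $Q\subset Y$.*

LEMMA 3 ([12]). *Let $K$ be compact convex and $Y$ convex, both nonempty. If $f:K\times Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\max_K\inf_Yf=\inf_Y\max_Kf$.*

LEMMA 4 ([6, 18]). *Let $\Delta$ and $G$ be nonempty compact polyhedra. Suppose that $\mu:\Delta*G\to S^N$ induces perfect pairings between $\tilde H_i(\Delta)$ and $\tilde H_{N-1-i}(G)$, for all $i$ and over every field. Then, up to suspension, $G$ is the Spanier–Whitehead dual of $\Delta$ and $\mu$ is the evaluation map. Consequently,*

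1. *the image of $\mu_*:\pi^s_N(\Delta*G)\to\pi_N^s(S^N)=\mathbb Z$ is $d(\Delta)\mathbb Z$;*
2. *$\mu\wedge1_\Delta$ has a stable right inverse.*

Here (1) is the formula "trace equals Lefschetz number", and (2) is a triangle identity of the duality.

A class of spectra is *thick* if it is closed under equivalences, suspensions, desuspensions, cofiber sequences and retracts. The next lemma is a case of the Hopkins–Smith theorem.

LEMMA 5 ([9, Theorem 7]). *Let $p$ be a prime. A thick class of finite $p$-local spectra that has a member with nonzero rational homology contains the $p$-local sphere.*

## 2. Main results

We start with an existence theorem for arbitrary moving cones.

THEOREM 1. *Assume (H1)–(H4). If $Z(x)$ is acyclic for every $x\in X$, then (GVQVI) has a strong solution.*

PROOF. By (H3), $x\mapsto\operatorname{int}C(x)$ has open graph, so Lemma 2 gives a continuous selection $e$ of it. By compactness there is a symmetric neighborhood $O$ of $0$ in $F$ with $e(x)+O\subset\operatorname{int}C(x)$ for all $x$. Put

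$$\Xi(x):=\{\xi\in F^*:\ \xi\ge0\text{ on }\operatorname{int}C(x),\ \xi(e(x))=1\}.$$

These convex sets lie in the polar $O^\circ$, which is weak* compact and equicontinuous. The graph of $\Xi$ is closed, because a point of $\operatorname{int}C(x)$ lies in $\operatorname{int}C(x')$ for all $x'$ near $x$. Separation from an open convex set, which needs no local convexity, gives

$$(2.1)\qquad z\notin-\operatorname{int}C(x)\iff\xi(z)\ge0\text{ for some }\xi\in\Xi(x).$$

Consider the compact space

$$\Gamma:=\{(x,t,\xi):\ t\in T(x),\ \xi\in\Xi(x),\ \xi\langle t,x-g(x)\rangle\ge0\}$$

and its projection $p:\Gamma\to X$. By (2.1), $(t,\xi)\mapsto\langle t,x-g(x)\rangle$ maps $p^{-1}(x)$ onto $Z(x)$. Each fiber of this map is a product of two compact convex sets. Hence $p^{-1}(x)$ is acyclic by Lemma 1.

Suppose that there is no strong solution. For $\gamma=(x,t,\xi)\in\Gamma$ define

$$P(\gamma):=\{y\in A(x):\ x\notin\operatorname{cl}A(x)\ \text{ or }\ \xi\langle t,y-g(x)\rangle<0\}.$$

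This set is convex, and it is nonempty by (2.1). The set $\{x:x\in\operatorname{cl}A(x)\}$ is closed by (H4), so each $P^{-1}(y)$ is open. Moreover $x\notin P(\gamma)$, by the definition of $\Gamma$. Lemma 2 gives a polytope $Q\subset X$ and a continuous $\psi:\Gamma\to Q$ with $\psi(\gamma)\ne p(\gamma)$ for all $\gamma$.

Since $p$ is onto, $n:=\dim Q\ge1$. Identify $Q$ with a ball. Following the ray from $\psi(\gamma)$ through $p(\gamma)$, we get a map $p^{-1}(Q)\to\partial Q$ that equals $p$ on $p^{-1}(\partial Q)$. So the isomorphism $\tilde H^{n-1}(\partial Q)\to\tilde H^{n-1}(p^{-1}(\partial Q))$ of Lemma 1 factors through $\tilde H^{n-1}(p^{-1}(Q))=0$. This is a contradiction. $\square$

COROLLARY 1. *Assume (H1)–(H4). A strong solution exists if (1.3) holds. It also exists if $F=\mathbb R$ and all $Z(x)$ are nonempty.*

Indeed, $Z(x)$ is nonempty and convex in both cases. The second statement fails for two criteria.

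EXAMPLE 1. Let $X=[-1,1]\times[0,1]$, $A\equiv X$, $C\equiv\mathbb R^2_+$ and $g(y,s)=(y,0)$. For $0\le\lambda\le1$ put

$$t_\lambda:=\begin{pmatrix}1&\lambda-1\\-1&-\lambda\end{pmatrix}.$$

Let $T(y,s)$ be $\{t_0\}$ for $y<0$, $\{t_1\}$ for $y>0$, and the set of all $t_\lambda$ for $y=0$. Then (H1)–(H4) hold and every $Z(x)$ is nonempty. If $t_\lambda\in T(x)$, the direction $(\frac12-\lambda,1)$ points from $g(x)$ into $X$, and $t_\lambda$ maps it to $(-\frac12,-\frac12)$. So there is no strong solution. For $s>0$, the complex $\Delta(0,s)$ consists of two points.

We now attach a homotopy class to a family $\mathcal D$. Let $B$ be the order complex of $\mathcal D$. Its points are the probability vectors $b=(b_\Lambda)_{\Lambda\in\mathcal D}$ whose support is a chain under inclusion. It is a cone whose apex $b_0$ is the vertex corresponding to $\Pi$. Let $\Lambda(b)$ be the smallest member of the support of $b$. The map $b\mapsto\Lambda(b)$ is upper semicontinuous.

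For $N\ge m$, regard $\mathbb R^m\subset\mathbb R^N\subset S^N=\mathbb R^N\cup\{\infty\}$, and let $D\subset\mathbb R^N$ be the closed ball of radius $2$ about $0$. Define

$$U_N:=\{(b,v)\in B\times\mathbb R^N:v\notin\Lambda(b)\},\qquad V_N:=\{(b,v)\in B\times S^N:v\notin\Lambda(b)\},$$

$$\iota_N:\partial D\to U_N,\quad\iota_N(v):=(b_0,v),\qquad\qquad c:V_N\to S^N,\quad c(b,v):=v.$$

LEMMA 6. *Up to homotopy equivalence, $\iota_{N+1}$ is the suspension of $\iota_N$. Hence the maps $\iota_N$ represent one stable class $\iota(\mathcal D)$. Moreover $\Sigma\iota_N\circ c$ is stably null, and the sequence*

$$(2.2)\qquad \pi^s_N(V_N)\xrightarrow{\ c_*\ }\mathbb Z\longrightarrow\pi^s_{N-1}(U_N),\qquad 1\mapsto\iota(\mathcal D),$$

*is exact.*

PROOF. The space $U_{N+1}$ is the union of the two open sets

$$U^\pm:=\{(b,v,s)\in B\times\mathbb R^N\times\mathbb R:\ (b,v)\in U_N\ \text{ or }\ \pm s>0\}.$$

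Moving $s$ to $\pm1$ deforms $U^\pm$ onto the contractible space $B\times\mathbb R^N$. Also $U^+\cap U^-=U_N\times\mathbb R$. The map $\iota_{N+1}$ sends the two hemispheres into $U^\pm$ and restricts to $\iota_N$ on the equator. This proves the first claim.

Next, $V_N$ is the union of $U_N$ and the contractible open set $B\times\{1<|v|\le\infty\}$. Their intersection deforms onto $\iota_N(\partial D)$. Thus $V_N$ is equivalent to the mapping cone of $\iota_N$. Since $c$ maps $U_N$ into $\mathbb R^N$ and is the projection near $B\times\{\infty\}$, it corresponds to collapsing $U_N$. The remaining claims follow from the cofiber sequence. $\square$

The next lemma turns a null-homotopy into a problem without strong solutions.

LEMMA 7. *Let $k\ge1$, and suppose that the smash power $\iota(\mathcal D)^{\wedge k}$ is zero. Then there is a $km$-criteria problem with $\dim E<\infty$, $A\equiv X$ and $g$ a linear projection, which has no strong solution. Each of its sign complexes is either the full simplex or a join of between one and $k$ members of $\mathcal D$, placed on different blocks of $m$ criteria.*

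PROOF. By Lemma 6, the $k$-fold join $\iota_N^{*k}$ is null-homotopic for large $N$. Write the points of a cone as $[u,s]$, with apex $s=0$ and base $s=1$. The join $U_N^{*k}$ is the part of $(\operatorname{Cone}U_N)^k$ in which some coordinate lies in the base. The domain of $\iota_N^{*k}$ is then $\partial(D^k)$.

Apply the map $[u,s]\mapsto su+(1-s)(b_0,0)$ in each coordinate. It sends $U_N^{*k}$ into the set of those points of $(B\times\mathbb R^N)^k$ that have some coordinate in $U_N$. It turns $\iota_N^{*k}$ into $(y_i)_i\mapsto(b_0,y_i)_i$. This last map therefore extends to a map $y\mapsto(b_i(y),\eta_i(y))_i$ from $D^k$ into that set. With $\Phi_i(y):=\Lambda(b_i(y))$, we obtain:

- $\eta_i(y)=y_i$ whenever $y_i\in\partial D$;
- the open sets $O_i:=\{y:\eta_i(y)\notin\Phi_i(y)\}$ cover $D^k$.

Choose closed sets $Y_i\subset O_i$ that still cover $D^k$. Index the criteria by pairs $(i,j)$ with $i\le k$ and $j\le m$. Let $\Psi(y)$ be the join of those $\Phi_i(y)$ for which $y\in Y_i$, with $\Phi_i(y)$ placed on the $i$-th block. Then $\Psi$ is upper semicontinuous. Put

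$$K(y):=co\{\mathbf 1_I-\mathbf 1:\ I\in\Psi(y)\}\subset\mathbb R^{km},$$

where $\mathbf 1_I$ is the indicator vector of $I$. Every $z\in K(y)$ satisfies $z\le0$. Some $z\in K(y)$ vanishes on $I$ exactly when $I\in\Psi(y)$.

Let $X=D^k\times[0,1]$ and $g(y,s)=(y,0)$. Let $T(y,s)$ consist of the operators $t_z$, $z\in K(y)$, given by

$$\langle t_z,(v_1,\dots,v_k,\tau)\rangle_{ij}:=(\eta_i(y)-e_j)\cdot v_i+z_{ij}\tau .$$

The values of $T$ are nonempty and convex, and its graph is compact, so (H2) holds. For $x=(y,s)$ we have $\langle T(x),x-g(x)\rangle=sK(y)$. Hence $\Delta(x)=\Psi(y)$ for $s>0$, and $\Delta(x)$ is the full simplex for $s=0$.

Suppose that $x=(y,s)$ and $t_z$ satisfy (1.2). By separation there is a probability vector $\xi$ with

$$(2.3)\qquad \xi\cdot\langle t_z,x'-g(x)\rangle\ge0\quad\text{for all }x'\in X.$$

Taking $x'=(y,1)$ gives $\xi\cdot z\ge0$, so the support of $\xi$ belongs to $\Psi(y)$. Choose $i$ with $\lambda:=\sum_j\xi_{ij}>0$. Then $y\in Y_i$, and $\zeta:=\lambda^{-1}\sum_j\xi_{ij}e_j$ lies in $\Phi_i(y)$. Varying only the $i$-th block of $g(x)$ in (2.3), we get

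$$(\eta_i(y)-\zeta)\cdot(w-y_i)\ge0\quad\text{for all }w\in D.$$

If $y_i\in\operatorname{int}D$, then $\eta_i(y)=\zeta$, contrary to $y\in O_i$. If $y_i\in\partial D$, then $w=\zeta$ gives $-|y_i-\zeta|^2\ge0$, contrary to $|\zeta|\le1$. $\square$

We can now characterize the sufficient families.

THEOREM 2. *For a family $\mathcal D$, the following are equivalent.*

1. *$\mathcal D$ is sufficient.*
2. *A strong solution exists for every $m$-criteria problem with sign complexes in $\mathcal D$ in which $\dim E<\infty$, $A\equiv X$ and $g$ is a linear projection.*
3. *For every $N\ge m$, every bounded continuous $h:\mathbb R^N\to\mathbb R^N$ and every upper semicontinuous $\Phi:\mathbb R^N\to\mathcal D$, there is $y$ with $y\in h(y)+\Phi(y)$.*
4. *$\iota(\mathcal D)\ne0$.*

PROOF. Clearly (1) implies (2). Lemma 7 with $k=1$ shows that (2) implies (4).

(4)⇒(3). Suppose that $\eta(y):=y-h(y)\notin\Phi(y)$ for all $y$. We work in the closed ball $D'$ about $0$ of radius $R>2+\sup|h|$. List $\mathcal D$ as $\Lambda_1,\dots,\Lambda_q$, so that each complex precedes its proper subcomplexes. The sets

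$$G_j:=\{y\in D':\ \Phi(y)\subset\Lambda_j,\ \eta(y)\notin\Lambda_j\}$$

are open in $D'$. We construct open sets $W_j$ with three properties:

- $\operatorname{cl}W_j\subset G_j$;
- $W_1\cup\dots\cup W_j$ contains every $y\in D'$ with $\Phi(y)=\Lambda_j$;
- $W_i\cap W_j=\emptyset$ whenever $i<j$ and $\Lambda_j\not\subset\Lambda_i$.

Given $W_1,\dots,W_{j-1}$, the set

$$Y_j:=\{y\in D':\Phi(y)\supset\Lambda_j\}\setminus\bigcup_{i<j}W_i$$

is compact. By the second property, $\Phi=\Lambda_j$ on $Y_j$. Hence $Y_j\subset G_j$, and $Y_j$ misses $\operatorname{cl}W_i\subset G_i$ whenever $\Lambda_j\not\subset\Lambda_i$. A small neighborhood of $Y_j$ therefore serves as $W_j$.

A partition of unity subordinate to the $W_j$ defines a continuous $b:D'\to B$ with $(b(y),\eta(y))\in U_N$ for all $y$. On $\partial D'$ this pair takes values in $B\times\{|v|>1\}$, and it is homotopic there to $y\mapsto(b_0,2y/R)$. So $\iota_N$ is null-homotopic, contrary to (4).

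(3)⇒(1). Suppose that an $m$-criteria problem with sign complexes in $\mathcal D$ has no strong solution. For $(\xi,x)\in\Pi\times X$ put

$$P(\xi,x):=\Big\{y\in A(x):\ x\notin\operatorname{cl}A(x)\ \text{ or }\ \max_{t\in T(x)}\xi\cdot\langle t,y-g(x)\rangle<0\Big\}.$$

This set is convex. If it were empty, then $x\in\operatorname{cl}A(x)$, and Lemma 3 would give $t\in T(x)$ with $\xi\cdot\langle t,y-g(x)\rangle\ge0$ for all $y\in A(x)$. Then $x$ would be a strong solution. The maximum above is upper semicontinuous in $(\xi,x)$, so each $P^{-1}(y)$ is open.

By Lemma 2, $P$ has a continuous selection $\psi$ with values in a polytope $Q\subset X$, which we identify with a polytope in some $\mathbb R^l$. Let $r=(r_1,r_2):\mathbb R^{m+l}\to\Pi\times Q$ be a retraction. Apply (3) to

$$h(y):=(0,\psi(r(y))),\qquad \Phi(y):=\Delta(r_2(y)).$$

The resulting point $y=(\xi,x)$ lies in $\Pi\times Q$, so $\xi\in\Delta(x)$ and $x=\psi(\xi,x)$. The second relation gives $x\in A(x)$, and then $\xi\cdot\langle t,x-g(x)\rangle<0$ for all $t\in T(x)$. This contradicts $\xi\in\Delta(x)$. $\square$

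REMARK 1. Statement (3) mentions neither $g$ nor an ordering cone. The equivalence of (3) and (4) decides when Kakutani's theorem, for bounded multifunctions on $\mathbb R^N$, remains true for values of the form $h(y)+\Phi(y)$.

To compute $\iota(\mathcal D)$, fix $N\ge m+2$. For $\Delta\in\mathcal D$, let $B_\Delta\subset B$ be the order complex of $\{\Lambda\in\mathcal D:\Lambda\subset\Delta\}$, which is again a cone. Let $V_\Delta$ be the part of $V_N$ lying over $B_\Delta$.

LEMMA 8. *Let $\Delta\in\mathcal D$ be noncontractible.*

1. *There are a compact polyhedron $G$ and a map $j:\Delta*G\to V_\Delta$ such that $\mu:=c\circ j$ satisfies the hypothesis of Lemma 4.*
2. *If all members of $\mathcal D$ properly contained in $\Delta$ are contractible, then $c_*\pi^s_N(V_\Delta)=d(\Delta)\mathbb Z$.*

PROOF. (1) The complement in $S^N$ of an open regular neighborhood of $\Delta$ collapses to a polyhedron of dimension less than $N$. Moving this polyhedron slightly off $\infty$, we get a compact polyhedron $G\subset\mathbb R^N\setminus\Delta$ whose inclusion in $S^N\setminus\Delta$ is a homotopy equivalence.

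By barycentric subdivision, identify $\operatorname{Cone}\Delta$ with the subcomplex of $B_\Delta$ spanned by $\Delta$ and its nonempty faces. Write

$$\Delta*G=(\operatorname{Cone}\Delta\times G)\cup(\Delta\times\operatorname{Cone}G).$$

On the first piece let $j$ be the inclusion. On the second put

$$j(\xi,[v,s]):=\Big([\xi,1],\ \xi+\frac{v-\xi}{s}\Big),$$

where the last coordinate is $\infty$ for $s=0$. The smallest face containing $\xi$ is convex, contains $\Lambda([\xi,1])$, and does not contain $v$. So it does not contain $\xi+(v-\xi)/s$, and $j$ takes values in $V_\Delta$.

For a generic $q\in\mathbb R^N$, the points of $\mu^{-1}(q)$ correspond to the pairs $(\xi,v)$ with $v$ on the segment from $\xi$ to $q$. Let $a$ and $a'$ be reduced cycles in $\Delta$ and $G$ whose dimensions add up to $N-1$. Up to sign, the degree of $\mu$ on $a*a'$ is then the intersection number of $a'$ with the cone from $q$ over $a$. This is the linking number of $a$ and $a'$. By Alexander duality the linking pairing is perfect over every field.

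(2) Part (1) and Lemma 4 give $d(\Delta)\mathbb Z\subset c_*\pi_N^s(V_\Delta)$. For the reverse inclusion, let $V'\subset\operatorname{Cone}\Delta\times S^N$ be the union of the open sets

$$V'_0:=\operatorname{Cone}\Delta\times(S^N\setminus\Delta),\qquad V'_1:=\{([\xi,s],v):\ s>0,\ v\ne\xi\}.$$

The formula for $j$ also defines a map $\Delta*G\to V'$. It maps the two pieces and their intersection by homotopy equivalences to $V'_0\simeq G$, $V'_1\simeq\Delta$ and $V'_0\cap V'_1\simeq\Delta\times G$. By the Mayer–Vietoris sequence it is a homology isomorphism, hence a stable equivalence. So the projection $V'\to S^N$ has image $d(\Delta)\mathbb Z$ in $\pi^s_N$. It remains to factor $c|V_\Delta$ through this projection.

Let $B'$ be the order complex of the members of $\mathcal D$ properly contained in $\Delta$. These are contractible. Induction over skeleta therefore gives a map $\sigma:B'\to\Delta$ that sends the simplex of each chain into the largest member of that chain.

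Take a partition of unity $(\varphi_\Lambda)$ on $V_\Delta$ subordinate to the open cover

$$(2.4)\qquad \{b:b_\Lambda>0\}\times(S^N\setminus\Lambda).$$

At a point $(b,v)$, the complexes $\Lambda$ with $\varphi_\Lambda>0$ form a chain, and none of them contains $v$. Put $s:=1-\varphi_\Delta$. Where $s>0$, put $b':=(\varphi_\Lambda/s)_{\Lambda\ne\Delta}\in B'$; then $v\ne\sigma(b')$. Where $s=0$, we have $v\notin\Delta$. Hence $(b,v)\mapsto([\sigma(b'),s],v)$ is a continuous map $V_\Delta\to V'$ over $S^N$. $\square$

THEOREM 3. *Let $\Delta_1,\dots,\Delta_r$, $r\ge1$, be the noncontractible members of a family $\mathcal D$, and suppose that none of them contains another. Then $\mathcal D$ is sufficient if and only if*

$$\gcd\big(d(\Delta_1),\dots,d(\Delta_r)\big)\ne1.$$

*For $r=1$, this says that no self-map of any suspension of $\Delta_1$ has Lefschetz number zero.*

PROOF. Cover $V_N$ by the sets (2.4), with $\Lambda\in\mathcal D$. An intersection of these sets is nonempty only for a chain $\Lambda_0\subsetneq\dots\subsetneq\Lambda_p$. It is then the product of a contractible set and $S^N\setminus\Lambda_p$. So the Mayer–Vietoris spectral sequence for the pair $(V_N,B\times\{\infty\})$ has

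$$(2.5)\qquad E^1_{pq}=\bigoplus_{\Lambda_0\subsetneq\dots\subsetneq\Lambda_p}\tilde H_q(S^N\setminus\Lambda_p;\mathbb Z).$$

The same holds for $(V_{\Delta_i},B_{\Delta_i}\times\{\infty\})$, with the chains restricted to subcomplexes of $\Delta_i$.

By Alexander duality, a summand vanishes unless $\Lambda_p$ is some $\Delta_i$. A chain ending in $\Delta_i$ lies in $B_{\Delta_i}$ and in no other $B_{\Delta_l}$. Thus the inclusions induce an isomorphism from the direct sum of the $r$ smaller $E^1$-terms onto (2.5). It follows that

$$\bigvee_{i=1}^rV_{\Delta_i}/(B_{\Delta_i}\times\{\infty\})\longrightarrow V_N/(B\times\{\infty\})$$

is a homology isomorphism, and hence a stable equivalence. The collapsed subcomplexes are contractible, and $c$ maps them to $\infty$. Lemma 8 now gives

$$(2.6)\qquad c_*\pi^s_N(V_N)=d(\Delta_1)\mathbb Z+\dots+d(\Delta_r)\mathbb Z.$$

By (2.2), $\iota(\mathcal D)\ne0$ exactly when this subgroup is proper. Theorem 2 finishes the proof. $\square$

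A sphere has $d=1$, so no family containing a triangulated sphere is sufficient. The next example lies outside the scope of Theorem 1.

EXAMPLE 2. Let $\Delta$ triangulate the complex projective plane; nine vertices are enough [14]. A stable self-map of $\Delta$ acts on $H^2$ and $H^4$ by integers $a$ and $a'$. It commutes with the Steenrod square

$$Sq^2:H^2(\Delta;\mathbb Z/2)\to H^4(\Delta;\mathbb Z/2),$$

which is an isomorphism. Hence $a+a'$ is even. The identity gives $a+a'=2$, so $d(\Delta)=2$.

Distinct isomorphic subcomplexes of $\Pi$ are incomparable. So Theorem 3 shows that *an $m$-criteria problem has a strong solution whenever each $\Delta(x)$ is contractible or isomorphic to $\Delta$.* By Theorem 2, the multifunction $h+\Phi$ also has a fixed point whenever the values of $\Phi$ are of these two kinds.

Suppose now that two groups of criteria have independent operators, so that $T=T_1\times T_2$. The sign complex of $T$ is then the join of those of $T_1$ and $T_2$. It is natural to ask for a hypothesis that is preserved by this operation. Among such hypotheses, that of Theorem 1 is the weakest.

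THEOREM 4. *Let $\mathcal C$ be a class of nonempty finite simplicial complexes that contains all simplices and is closed under isomorphisms and joins. The following are equivalent.*

1. *For every $m$, every $m$-criteria problem with sign complexes in $\mathcal C$ has a strong solution.*
2. *Every member of $\mathcal C$ is acyclic.*

*If (2) fails, then (1) fails for a problem with $\dim E<\infty$, $A\equiv X$ and $g$ a linear projection.*

PROOF. Since $Z(x)\simeq\Delta(x)$, Theorem 1 shows that (2) implies (1).

Conversely, let $\Delta\in\mathcal C$ be non-acyclic, with $m$ vertices. Let $\mathcal D$ consist of $\Delta$ and the nonempty faces of $\Pi$. Regard $\iota=\iota(\mathcal D)$ as a map from the sphere spectrum $\mathbb S$ to $\Sigma^{1-N}U_N$. By Lemma 7, it is enough to prove that some smash power of $\iota$ is zero.

By (2.2) and (2.6), $\iota$ has finite order $d:=d(\Delta)\ge1$. Let $\mu=c\circ j$ be as in Lemma 8. By Lemma 6, $\Sigma\iota_N\circ\mu$ is stably null. By Lemma 4, $\mu\wedge1_\Delta$ has a stable right inverse. Therefore

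$$(2.7)\qquad \iota\wedge1_\Delta=0.$$

We now use a standard nilpotence argument. Fix a prime $p$. Let $\mathcal T$ be the class of finite $p$-local spectra $Y$ such that $\iota^{\wedge k}\wedge1_Y=0$ for some $k\ge1$. This class is closed under equivalences, suspensions, desuspensions and retracts.

Let $Y'\xrightarrow{a}Y\to Y''$ be a cofiber sequence with $Y',Y''\in\mathcal T$. Choose a smash power $f:\mathbb S\to M$ of $\iota$ with $f\wedge1_{Y'}=0$ and $f\wedge1_{Y''}=0$. By the second equality, $f\wedge1_Y=(1_M\wedge a)\circ u$ for some $u:Y\to M\wedge Y'$. By the first,

$$f\wedge f\wedge1_Y=(1_M\wedge1_M\wedge a)\circ(1_M\wedge f\wedge1_{Y'})\circ u=0.$$

Thus $\mathcal T$ is thick.

By (2.7), $\mathcal T$ contains the $p$-localization of $\Delta$, whose reduced rational homology is nonzero. By Lemma 5 it contains the $p$-local sphere. Hence $\iota^{\wedge k}$ vanishes at $p$ for all large $k$. Choose one $k$ that works for every prime dividing $d$. Since $d\,\iota^{\wedge k}=0$, we conclude that $\iota^{\wedge k}=0$. $\square$

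Without closure under joins, there need not be a weakest hypothesis.

COROLLARY 2. *For some $m$ there is no largest sufficient family.*

PROOF. Let $\Delta$ be as in Example 2. By Theorem 4, there is an $m$-criteria problem without a strong solution whose sign complexes are joins of simplices and copies of $\Delta$. Each such complex $\Lambda$ is contractible or is a join power of $\Delta$.

For a finite complex $Y$, the evaluation map of $\Delta\wedge Y$ factors through that of $\Delta$. So Lemma 4(1) shows that $d(\Lambda)$ is even. By Theorems 1 and 3, each $\Lambda$ together with the faces of $\Pi$ forms a sufficient family. The union of these families is not sufficient. $\square$

REMARK 2. Some nilpotence theorem is unavoidable in Theorem 4, because its conclusion implies Nishida's theorem [16] that every element $\alpha$ of a positive stable stem is nilpotent.

Indeed, suppose that $\alpha$ is not nilpotent, so that the telescope $\mathbb S[\alpha^{-1}]$ defines a nonzero homology theory. Let $\Delta$ be a finite complex stably equivalent to a suspension of the cone of $\alpha$. The reduced theory vanishes on all joins of simplices and copies of $\Delta$, and on their duals. For any family of such complexes, the analogue of (2.5) shows that it vanishes on $V_N$. Then $c$ has no stable right inverse, and the family is sufficient by (2.2) and Theorem 2. But $\Delta$ is not acyclic, which contradicts Theorem 4.

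REMARK 3. The necessity statements above concern the Pareto cone and hypotheses expressed through the sign complex. Their counterexamples are upper semicontinuous, and we make no corresponding claim for continuous $T$. The proof of Theorem 4 gives no explicit bound on the number of criteria in the counterexample.
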